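\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\pical}{\mathcal{P}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Hierarchies of Centres]{Hierarchies of Centres in a Planar Transport and Concentration Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize the squared Wasserstein distance to a given population plus an attractive interaction of zero range. For a uniform or nearly uniform population on a convex polygon with at most six sides, and an explicit interval of interaction strengths, every minimizer consists of infinitely many atoms. Their masses lie between two powers of their rank, and they accumulate on a set of positive Hausdorff dimension. The interval is exact for the uniform regular hexagon. Near its lower end, for a uniform population on any planar convex body other than a disc, the support of every minimizer has dimension strictly between $1$ and $2$.
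\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

In the urban planning models of \cite{ButSan,CarSan,San}, a distribution $\mu$ of residents and a distribution $\nu$ of services on a region $\Omega$ are chosen so as to minimize
$$\F(\mu,\nu)=T(\mu,\nu)+F(\mu)+G(\nu).$$
Here $T$ is a commuting cost, $F$ penalizes crowding and $G$ rewards the concentration of services. When the residents are given, one minimizes $\F^{\mu}=T(\mu,\cdot)+G$. The first thing to ask of such a model is how many centres it produces, and of what sizes. For $T=\frac12W_2^2$ two kinds of answer are known.
\begin{itemize}
\item If $G(\nu)=\iint V(|x-y|^2)\,\nu(dx)\nu(dy)$ with $V\in C^2$ and $V'>0$, and $\mu$ has a bounded density on a convex region, Santambrogio \cite{San} proved that every optimal $\nu$ has a bounded density ({\it interaction}).
\item If $G(\nu)=\sum_i g(m_i)$ for $\nu=\sum_i m_i\delta_{z_i}$, and $G=+\infty$ on other measures, the services are atomic by construction \cite{ButSan}. For a uniform planar population and $g(m)$ a small multiple of $m^q$, a honeycomb of equal centres is asymptotically optimal, by \cite{BPT} for $q=1/2$ and by \cite{BouCri} for $q\leq0.583$ ({\it subadditive}).
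\end{itemize}
Observed systems of towns look different from both. They have a few large centres with many smaller ones between them, and size decays roughly as a power of rank. This is the hierarchy described by Christaller \cite{Chr}. It has been derived as an equilibrium in \cite{Hsu} and as an optimum in \cite{HHM}. Those models start from a whole range of goods with different economies of scale, and the power law for towns is inherited from an assumption of power type on the goods.

We show that transport and pairwise attraction alone can produce an infinite hierarchy, with one kind of service and a homogeneous population. We let the range of a bounded interaction tend to zero, which leads (Lemma \ref{range}) to
\begin{equation}\label{defG}
G(\nu)=\frac\lambda2\,(\nu\otimes\nu)(\{x\neq y\})=\frac\lambda2\Big(1-\sum_i m_i^2\Big),\qquad\lambda>0,
\end{equation}
where $m_1\geq m_2\geq\dots$ are the masses of the atoms of $\nu$. This functional is an interaction energy, and on atomic measures it is also subadditive, with $g(m)=\frac\lambda2m(1-m)$. It is finite on all measures, so it does not force atoms to appear. In the plane it scales exactly like the transport cost. The exponent $2$ is the one left out of the asymptotic theory of \cite{BJM} for constraints on $\sum m_i^q$ with $q>1$; see \cite[Remark 1.7]{BouCri}.

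\begin{defi}\label{hier}
Let $0<\gamma\leq\Gamma<2$. A probability measure $\nu$ on a compact subset of $\R^2$ is {\it hierarchical with exponents $\gamma,\Gamma$} if it is purely atomic with infinitely many atoms and, for some $c,C>0$,
$$c\,k^{-2/\gamma}\leq m_k\leq C\,k^{-2/\Gamma}\quad\text{for all }k,\qquad\gamma\leq\dim_H\Sigma\leq\Gamma,$$
where $\Sigma$ is the set of accumulation points of the atoms.
\end{defi}

Let $\Omega\subset\R^2$ be a convex body and let the density of $\mu$ satisfy $u_-\leq u\leq u_+$ on $\Omega$. Put $\kappa_\pm=2\pi\lambda u_\pm$. Our main assumption is
\begin{equation}\label{window}
1<\kappa_-\leq\kappa_+<\frac{2\pi}{3\sqrt3}=1.209\dots
\end{equation}
We prove the following facts about the minimizers of $\F^\mu$.
\begin{itemize}
\item Under \eqref{window}, a minimizer is either hierarchical or made of at most $N_0(\kappa_+)$ atoms. It is always hierarchical if $\Omega$ is a polygon with at most six sides, or is elongated enough (Theorem \ref{main}). On such polygons the same happens for the full functional $\F$ with a strong quadratic crowding term (Corollary \ref{full}).
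\item If $\mu$ is uniform, $\Omega$ is not a disc, and $\kappa_\pm$ is above $1$ and close enough to it, every minimizer is hierarchical with $1<\gamma\leq\Gamma<2$. Its support then has non-integer dimension (Theorem \ref{onset}).
\item Neither bound in \eqref{window} can be relaxed. On the uniform regular hexagon the minimizer is $\mu$ below the interval and a single atom above it (Theorem \ref{hexagon}).
\item The phenomenon is planar. In any other dimension, for a density bounded above and away from zero on a convex body, minimizers have finitely many atoms (Corollary \ref{otherdim}).
\end{itemize}
Our two exponents are different, and we do not prove an exact rank--size law.

The mechanism is as follows. Each centre serves a convex cell which fills a prescribed fraction of a disc. The upper bound in \eqref{window} says that no hexagon fills so large a fraction. By Euler's formula, any large finite family of cells must then leave holes. The lower bound says that it pays to open a new centre in every hole.

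The comparison with hexagons goes back to Fejes T\'oth \cite{FT}, and in \cite{BPT,BouCri} it is used to prove periodicity. Here it gives a linear isoperimetric inequality on the set of centres. This is reminiscent of Dodziuk's inequality \cite{Dod} for planar triangulations of degree at least seven, and we borrow from that setting the passage to a Poincar\'e inequality. Theorem \ref{onset} is related to Larman's theorem \cite{Lar} that residual sets of disc packings have dimension larger than $1$; see also \cite{MaiNta}. Those results do not apply here, because our discs overlap.

\section{Preliminaries on the Zero-Range Interaction}\label{sec2}

Throughout, $\Omega\subset\R^d$ is a convex body, that is, a compact convex set with non-empty interior. The probability measure $\mu=u\cdot\lcal^d$ satisfies $0<u_-\leq u\leq u_+$ a.e. on $\Omega$, and $\F^\mu=\frac12W_2^2(\mu,\cdot)+G$ with $G$ as in \eqref{defG}. Balls are open, and $tB$ is the ball with the same centre as $B$ and $t$ times its radius.

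We need only two facts from optimal transport \cite{Vil}. The function $W_2(\mu,\cdot)$ is weakly continuous on $\pical(\Omega)$. Since $\mu$ is absolutely continuous,
$$W_2^2(\mu,\nu)=\min\Big\{\int_\Omega|x-t(x)|^2\,d\mu\;:\;t_\sharp\mu=\nu\Big\}.$$

\begin{lem}\label{range}
Let $V:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $V(0)=0$ and $\sup V=\lambda/2$. Let $\nu_\ve$ minimize
$$\F^\mu_\ve(\nu)=\tfrac12W_2^2(\mu,\nu)+\iint V\big(|x-y|^2/\ve^2\big)\,\nu(dx)\nu(dy).$$
Then every weak limit point of $\nu_\ve$ as $\ve\to0$ minimizes $\F^\mu$. In particular $\F^\mu$ has a minimizer.
\end{lem}
\begin{proof}
The functionals $\F^\mu_\ve$ are continuous on the compact space $\pical(\Omega)$ and increase to $\F^\mu$ as $\ve\downarrow0$. For $\ve\leq\ve'$ we have $\F^\mu_{\ve'}(\nu_\ve)\leq\F^\mu_\ve(\nu_\ve)\leq\inf\F^\mu$. Let first $\ve$ and then $\ve'$ tend to $0$.
\end{proof}

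Minimizing $\F^\mu$ is the same as maximizing the profit
$$\Pi(\nu)=\lambda-2\F^\mu(\nu)=\lambda\sum_i m_i^2-W_2^2(\mu,\nu).$$
For $E\subset\Omega$ put
$$P(E)=\lambda\mu(E)^2-\min_z\int_E|x-z|^2\,d\mu .$$
Given essentially disjoint sets $E_k$, we may send each to its barycentre and leave the remaining mass in place. The resulting measure has profit at least $\sum_kP(E_k)$.

When $d=2$ and $u$ is constant we write $\kappa=2\pi\lambda u$. Discs have the least moment of inertia among sets of given area, so in this case
\begin{equation}\label{disc}
P(E)\leq\beta|E|^2,\qquad\beta=\frac{u(\kappa-1)}{2\pi}.
\end{equation}
For $|E|>0$, equality holds exactly when $E$ is a disc up to a null set.

\section{Optimality Conditions}\label{sec3}

Let $\nu$ be a minimizer of $\F^\mu$. Denote its atoms by $z_i$ and their masses by $m_i$, for $i\in I$, in non-increasing order of mass. The set $I$ may be empty, finite or infinite. Define
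$$\rho_i=\sqrt{2\lambda m_i},\qquad B_i=B(z_i,\rho_i),\qquad h_i(x)=\rho_i^2-|x-z_i|^2,$$
$$h=\max\{0,\sup_ih_i\},\qquad C_i=\{x\in\Omega:h_i(x)=h(x)\}.$$
Since $\sum\rho_i^2\leq2\lambda$, only finitely many radii exceed any positive number. The function $h$ is Lipschitz on $\Omega$, and the supremum is attained wherever $h>0$. The differences $h_i-h_j$ are affine and non-constant. Hence the {\it cells} $C_i\subset\overline{B_i}$ are compact, convex and essentially disjoint.

For an at most countable family $\bcal$ of balls $B(y_k,r_k)$, with $y_k\in\Omega$ and $\sum r_k^2<\infty$, define $h_\bcal$ in the same way as $h$, and set
$$J(\bcal)=\int_\Omega h_\bcal\,d\mu-\frac1{4\lambda}\sum_kr_k^4 .$$
Cells of the form $C_i$ are familiar from the subadditive case \cite{ButSan,BPT}. For \eqref{defG} they come with a global maximality property.

\begin{teo}\label{opt}
The family $(B_i)_{i\in I}$ maximizes $J$. The optimal map from $\mu$ to $\nu$ equals $z_i$ a.e. on $C_i$ and is the identity a.e. on $\{h=0\}$. Moreover $z_i$ is the $\mu$-barycentre of $C_i$, and
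\begin{equation}\label{mass}
\mu(C_i)=\frac{\rho_i^2}{2\lambda},\qquad\Pi(\nu)=\sum_iP(C_i).
\end{equation}
\end{teo}
\begin{proof}
Given $\bcal$, send each point with $h_\bcal>0$ to the first centre $y_k$ attaining the supremum, and leave the other points in place. Let $a_k$ be the mass assigned to the index $k$. The new measure has profit at least
$$\sum_k(\lambda a_k^2-r_k^2a_k)+\int_\Omega h_\bcal\,d\mu\geq J(\bcal).$$
Hence $J(\bcal)\leq\Pi(\nu)$ for every $\bcal$.

Now let $t$ be an optimal map from $\mu$ to $\nu$. Put $E_i=t^{-1}(z_i)$ and $E_0=\Omega\setminus\bigcup_{i\in I}E_i$. Since $\lambda m_i^2=\rho_i^2m_i-\rho_i^4/(4\lambda)$,
$$\Pi(\nu)=\sum_i\int_{E_i}h_i\,d\mu-\int_{E_0}|x-t(x)|^2\,d\mu-\frac1{4\lambda}\sum_i\rho_i^4\leq J\big((B_i)_i\big).$$
Equality must hold. Thus $(B_i)_i$ maximizes $J$, we have $h_i=h$ a.e. on $E_i$, and we have $h=0$ and $t(x)=x$ a.e. on $E_0$. The set $C_i\cap\{h=0\}$ lies in $\partial B_i$, so $E_i=C_i$ up to a null set. Finally, moving an atom does not increase $G$, so $z_i$ is the barycentre of $C_i$.
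\end{proof}

\begin{cor}\label{otherdim}
If $d\neq2$, every minimizer has finitely many atoms.
\end{cor}
\begin{proof}
If $d\geq3$, the inequality $\rho_i^2\leq2\lambda u_+|B_i|$ bounds $\rho_i$ from below.

If $d=1$, the cell $C_i$ is an interval containing $z_i$, of length at most $a\rho_i^2$ with $a=1/(2\lambda u_-)$. When $a\rho_i\leq1/2$ we have $h\geq\frac34\rho_i^2$ and $|h'|\leq2a\rho_i^2\leq3ah$ a.e. on $C_i$. After removing the finitely many other cells, we are left with finitely many intervals on which $|h'|\leq3ah$ a.e. By Gronwall's lemma, on each of them $h$ either vanishes or is bounded away from $0$. Since $h\leq\rho_i^2$ on $C_i$, each interval contains finitely many cells.
\end{proof}

\section{The Hierarchy in the Planar Case}\label{sec4}

From now on $d=2$. By \eqref{mass},
\begin{equation}\label{fraction}
|C_i|\geq|B_i|/\kappa_+\qquad\text{for every }i\in I.
\end{equation}
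In this section and the next we assume \eqref{window}. Then \eqref{fraction} gives
\begin{equation}\label{pack}
\tfrac12B_i\subset C_i,\qquad\sum_{B_i\subset B(x,r)}\rho_i^2\leq2r^2 .
\end{equation}
Indeed, a closed convex subset of $\overline{B_i}$ which omits a point of $\frac12B_i$ omits a cap of relative area at least $\frac13-\frac{\sqrt3}{4\pi}>0.19$, whereas $1/\kappa_+>0.82$. The second statement follows by comparing areas.

We first show that no part of $\Omega$ is left to centres much smaller than itself.

\begin{lem}\label{hole}
There is $\eta\in(0,\frac12]$, depending only on $\kappa_-$, such that every disc $D\subset\Omega$ of radius $r$ meets some $B_j$ with $\rho_j\geq\eta r$. If $u$ is constant one can take $\eta=\frac12$.
\end{lem}
\begin{proof}
Choose $\eta$ so that $\kappa_-(1-\eta^2)^2>1$. If the conclusion fails, then $h\leq\eta^2r^2$ on $D$. Adding $D$ to the family $(B_i)$ then increases $J$ by at least
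$$u_-\int_{\R^2}\big((1-\eta^2)r^2-|x|^2\big)^+dx-\frac{r^4}{4\lambda}=\frac{r^4}{4\lambda}\big(\kappa_-(1-\eta^2)^2-1\big)>0.$$
This contradicts Theorem \ref{opt}.

Now let $u$ be constant, and let $I_D$ be the set of $j$ such that $B_j$ meets $D$. We may replace the cells $C_j$, $j\in I_D$, by the single set $D$. Optimality, \eqref{mass} and \eqref{disc} give $|D|^2\leq\sum_{I_D}|C_j|^2$, because $\beta>0$. If $\rho_j<r/2$ for all $j\in I_D$, these cells lie in $2D$ and each has area less than $|D|/4$. The sum is then less than $|D|^2$, a contradiction.
\end{proof}

The upper bounds follow by a standard porosity argument. Write $N(r)$ for the number of indices with $\rho_i\geq r$.

\begin{lem}\label{upper}
The measure $\nu$ is purely atomic. There is $\Gamma\in(1,2)$, depending only on $\eta$, such that $m_k\leq Ck^{-2/\Gamma}$ and $\dim_H\Sigma\leq\Gamma$.
\end{lem}
\begin{proof}
Let $Z_r=\{x\in\Omega:h(x)\leq r^2\}$. We claim that for $s\geq2r/\eta$ every disc $B(x,3s)$ contains a disc of radius $\eta s/2$ disjoint from $Z_r$.

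If $B(x,s)$ contains a point outside $\Omega$, this follows by separating that point from $\Omega$ by a line. Otherwise $B(x,s)$ meets some $B_j$ with $\rho_j\geq\eta s$, so $B_j\cap B(x,3s)$ contains a disc $D$ of radius $\eta s$. On $\frac12D$ we have $h\geq h_j\geq\dist(\cdot,\partial B_j)^2>r^2$. This proves the claim.

Fix an integer $n>24/\eta$. If a square of side at least $12r/\eta$ is cut into $n^2$ equal squares, one of them misses $Z_r$ by the claim. Define $\Gamma$ by $n^\Gamma=n^2-1$, and iterate starting from a square containing $\Omega$. For small $r$ we cover $Z_r$ by at most $Cr^{-\Gamma}$ squares of side less than $12r/\eta$.

It follows that $\dim_HZ_0\leq\Gamma$. In particular $|Z_0|=0$, and $\nu$ is purely atomic by Theorem \ref{opt}. Since $C_i\subset Z_{\rho_i}$ and $h$ is continuous, $\Sigma\subset Z_0$. Finally, $|Z_r|\leq Cr^{2-\Gamma}$ and \eqref{fraction} show that at most $Cr^{-\Gamma}$ radii lie in $(r/2,r]$. Summing over dyadic scales gives $N(r)\leq Cr^{-\Gamma}$. Thus $k\leq N(\rho_k)\leq C\rho_k^{-\Gamma}$, which is the bound on $m_k$.
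\end{proof}

For the lower bounds we turn $I$ into a directed graph.

\begin{defi}
Given $\sigma\in(0,1)$, we write $i\to j$ if $\rho_j\geq\sigma\rho_i$ and $B_j$ meets $2B_i$. For $S\subset I$, the {\it boundary} $\partial_\sigma S$ is the set of $i\in S$ such that $i\to j$ for some $j\notin S$.
\end{defi}

\begin{lem}\label{euler}
There are $\sigma=\sigma(\kappa_-,\kappa_+)$ and $M=M(\kappa_+)$ such that
$$\sharp S\leq7\,\sharp\partial_\sigma S+M\qquad\text{for every finite }S\subset I.$$
If $\Omega$ is a polygon with at most six sides, this holds with $M=0$.
\end{lem}
\begin{proof}
By \eqref{window} we can fix $\theta\in(0,1)$ with
\begin{equation}\label{theta}
(1+\theta)^2\Big(\frac{3\sqrt3}2+\theta\Big)<\frac\pi{\kappa_+}.
\end{equation}
Set $\sigma=\eta\theta/6$ and $M=14\pi/\theta$. For $i\in S$ let
$$Q_i=\{x\in\Omega:h_i(x)\geq h_j(x)\text{ for all }j\in S\}.$$
These convex sets tile $\Omega$, and $Q_i\supset C_i\supset\frac12B_i$.

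{\it Step 1: if $i\in S\setminus\partial_\sigma S$, then $Q_i\subset(1+\theta)B_i$.} Suppose the inclusion fails. Then $Q_i$ contains a point $p$ with $|p-z_i|=(1+\theta)\rho_i$. By convexity it contains the image $D$ of $\frac12B_i$ under the homothety of centre $p$ and ratio $\theta/3$. The disc $D$ has radius $\theta\rho_i/6$ and lies in $2B_i$. It misses $\overline{B_i}$, because
$$(1-\theta/3)(1+\theta)-\theta/6>1 .$$
Hence $h_j\leq h_i<0$ on $D$ for all $j\in S$. By Lemma \ref{hole}, $D$ meets some $B_j$ with $\rho_j\geq\sigma\rho_i$. This $j$ cannot belong to $S$, so $i\in\partial_\sigma S$.

{\it Step 2: counting edges.} Let $n=\sharp S\geq2$. Consider the plane graph whose faces are the tiles and the exterior of $\Omega$, and whose vertices are the points where at least three faces meet. Its edges are segments or arcs of $\partial\Omega$. It has $n+1$ faces and all its degrees are at least $3$, so by Euler's formula it has at most $3n-3$ edges. If $Q_i$ has $n_i$ edges, then
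\begin{equation}\label{edges}
\sum_{i\in S}n_i\leq6n-6 .
\end{equation}

{\it Step 3: polygons with at most six sides.} The corners of $\Omega$ add at most $6$ to the count \eqref{edges}. So the tiles are polygons with at most $6n$ sides in total, and this is also true for $n=1$. At least $n/7$ of them have at most six sides. A convex polygon with at most six sides in a disc of radius $r$ has area at most $\frac{3\sqrt3}2r^2$. By \eqref{fraction} and \eqref{theta}, such a tile cannot lie in $(1+\theta)B_i$. Step 1 gives $\sharp\partial_\sigma S\geq n/7$.

{\it Step 4: general $\Omega$.} We may assume $n\geq2$. Let $\omega_i$ be the total angle through which $\partial\Omega$ turns along the open boundary edges of $Q_i$. Then $\sum\omega_i\leq2\pi$. By \eqref{edges}, at least $n/7-2\pi/\theta$ tiles have both $n_i\leq6$ and $\omega_i\leq\theta$.

A convex arc with turning $\omega\leq1$ and chord of length $\ell$ bounds, together with its chord, an area at most $\frac14\ell^2\tan\frac\omega2\leq\frac14\ell^2\omega$. If one of the above tiles lay in $(1+\theta)B_i$, replacing its arcs by chords would therefore give
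$$|Q_i|\leq(1+\theta)^2\Big(\frac{3\sqrt3}2+\theta\Big)\rho_i^2<|C_i|,$$
which is impossible. By Step 1, $\sharp\partial_\sigma S\geq n/7-2\pi/\theta$.
\end{proof}

The next lemma converts an isoperimetric inequality into lower bounds. We use it with $s=0$ now and with $s=1$ in Section \ref{sec5}.

\begin{lem}\label{lower}
Let $s\geq0$, $A\geq1$, $M\geq0$ and $\sigma\in(0,1)$. Suppose that
\begin{equation}\label{iso}
\sum_{i\in S}\rho_i^s\leq A\sum_{i\in\partial_\sigma S}\rho_i^s+M\qquad\text{for every finite }S\subset I.
\end{equation}
Define $\alpha>0$ by $\sigma^\alpha=1-\frac1{2A}$, and put $\gamma=s+\alpha$.
\begin{itemize}
\item[(i)] If $\sum_I\rho_i^s>4M$, then $I$ is infinite and $m_k\geq ck^{-2/\gamma}$ for some $c>0$.
\item[(ii)] If $\chi:\R^2\to[0,1]$ is Lipschitz and $\sum_I\rho_i^s\chi(z_i)^2=\infty$, then $\mathcal H^\gamma(\Sigma\cap\spt\chi)>0$.
\end{itemize}
\end{lem}
\begin{proof}
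For $f:I\to[0,\infty)$ put $\nabla f(i)=\max_{i\to j}(f_i-f_j)$. This is non-negative because $i\to i$. If $f$ has finite support, we apply \eqref{iso} to $\{f>t\}$ and integrate over $0<t<\max f$. This gives
\begin{equation}\label{coarea}
\sum_i\rho_i^sf_i\leq A\sum_i\rho_i^s\,\nabla f(i)+M\max f .
\end{equation}

Fix $R>0$ and let $w_i=\min(\rho_i,R)^\alpha$. Take $f=w\varphi^2$, where $\varphi:I\to[0,1]$ has finite support. If $i\to j$, then $w_j\geq\sigma^\alpha w_i$, so
$$f_i-f_j\leq(1-\sigma^\alpha)f_i+\sigma^\alpha w_i(\varphi_i^2-\varphi_j^2)\leq\frac{f_i}{2A}+2w_i\varphi_i\nabla\varphi(i).$$
We insert this in \eqref{coarea} and use $2A\varphi\nabla\varphi\leq\frac14\varphi^2+4A^2(\nabla\varphi)^2$. The result is
\begin{equation}\label{hardy}
\sum_i\rho_i^sw_i\varphi_i^2\leq16A^2\sum_i\rho_i^sw_i\,\nabla\varphi(i)^2+4MR^\alpha .
\end{equation}

(i) Choose $R$ with $\sum_{\rho_i\geq R}\rho_i^s>4M$. For $r\leq R$ let $\varphi$ be the indicator of $\{\rho_i\geq r\}$. Then $\nabla\varphi(i)=0$ unless $r\leq\rho_i<r/\sigma$. By \eqref{hardy},
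$$R^\alpha\Big(\sum_{\rho_i\geq R}\rho_i^s-4M\Big)\leq16A^2(r/\sigma)^\gamma\,\sharp\{i:r\leq\rho_i<r/\sigma\}.$$
Hence $N(r)\geq cr^{-\gamma}$ for $r\leq R$. So $I$ is infinite, and $k>N(2\rho_k)\geq c(2\rho_k)^{-\gamma}$ for large $k$.

(ii) Let $L$ be the Lipschitz constant of $\chi$ and put $\chi_i=\sup_{B_i}\chi$. If $i\to j$, then $\chi_j\geq\chi_i-3L\rho_i$. Since $\sum\rho_i^{s+2}<\infty$, we can fix $R$ so small that
\begin{equation}\label{choiceR}
\sum_{\rho_i\geq R}\rho_i^s\chi_i^2\geq1+4M+144A^2L^2\sum_i\rho_i^{s+2}.
\end{equation}
Take any finite cover of the compact set $\Sigma\cap\spt\chi$ by discs $B(x_k,r_k)$ with $r_k\leq R/2$. Define
$$d_k(i)=|z_i-x_k|+\rho_i,\qquad\psi_k(i)=\min\Big\{1,\Big(\frac{d_k(i)}{r_k}-1\Big)^+\Big\},$$
and let $\varphi_i$ be the minimum of $\chi_i$ and all the $\psi_k(i)$.

The support of $\varphi$ is finite. Otherwise a sequence of discs $B_i$ with $\varphi_i>0$ would shrink to a point of $\Sigma\cap\spt\chi$, and some $\psi_k$ would eventually vanish along it. Moreover $\varphi_i=\chi_i$ when $\rho_i\geq R$, and
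$$\nabla\varphi(i)^2\leq9L^2\rho_i^2+\sum_k\nabla\psi_k(i)^2 .$$

If $i\to j$, then $d_k(j)\geq d_k(i)-3\rho_i$ and $d_k(j)\geq\sigma\rho_i$. The first inequality gives $\nabla\psi_k(i)\leq3\rho_i/r_k$. If $\nabla\psi_k(i)>0$, then $d_k(j)<2r_k$ for some $j$ with $i\to j$. In that case the two inequalities give $\rho_i<2r_k/\sigma$ and $B_i\subset B(x_k,8r_k/\sigma)$. By \eqref{pack},
$$\sum_i\rho_i^sw_i\,\nabla\psi_k(i)^2\leq\Big(\frac{2r_k}\sigma\Big)^\gamma\frac9{r_k^2}\cdot2\Big(\frac{8r_k}\sigma\Big)^2=Cr_k^\gamma .$$
Now \eqref{hardy} and \eqref{choiceR} yield $R^\alpha\leq16A^2C\sum_kr_k^\gamma$. Neither $R$ nor $C$ depends on the cover, so (ii) follows.
\end{proof}

Putting the lemmas together gives the main theorem.

\begin{teo}\label{main}
Let $\Omega\subset\R^2$ be a convex body and assume \eqref{window}. There are $N_0=N_0(\kappa_+)$ and exponents $0<\gamma<\Gamma<2$, depending only on $\kappa_\pm$, such that every minimizer $\nu$ of $\F^\mu$ satisfies one of the following:
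\begin{itemize}
\item[(a)] $\nu$ is a sum of at most $N_0$ atoms;
\item[(b)] $\nu$ is hierarchical with exponents $\gamma,\Gamma$, and $\mathcal H^\gamma(\Sigma\cap U)>0$ for every open set $U$ which meets $\Sigma$.
\end{itemize}
Every minimizer satisfies {\rm(b)} if $\Omega$ is a polygon with at most six sides, or if $(\diam\Omega)^2>2N_0|\Omega|$.
\end{teo}
\begin{proof}
By Lemma \ref{upper}, $\nu$ is purely atomic and satisfies the upper bounds. Let $N_0=M(\kappa_+)$ be the constant of Lemma \ref{euler}.

Suppose $I$ is finite. Then $\partial_\sigma I=\emptyset$, so $\sharp I\leq N_0$. For a polygon with at most six sides we would get $I=\emptyset$, which is impossible. Moreover the finitely many cells cover $\Omega$, so
$$(\diam\Omega)^2\leq\Big(2\sum_i\rho_i\Big)^2\leq4N_0\sum_i\rho_i^2\leq\frac{4\kappa_+}\pi N_0|\Omega|\leq2N_0|\Omega| .$$

Suppose $I$ is infinite. We apply Lemma \ref{lower} with $s=0$ and $A=7$; here $\gamma<1<\Gamma$ because $\sigma<1/12$. Part (i) gives the lower bound on $m_k$. If $x\in\Sigma\cap U$, part (ii) applies to any Lipschitz $\chi:\R^2\to[0,1]$ which is supported in $U$ and equals $1$ near $x$.
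\end{proof}

\begin{cor}\label{full}
Let $\Omega$ be a convex polygon with at most six sides, and let $\frac1{2\pi}<\frac\lambda{|\Omega|}<\frac1{3\sqrt3}$. Let $F(\mu)=\frac b2\int u^2$ if $\mu=u\cdot\lcal^2$, and $F(\mu)=+\infty$ otherwise. Then $\F(\mu,\nu)=\frac12W_2^2(\mu,\nu)+F(\mu)+G(\nu)$ attains its minimum on $\pical(\Omega)^2$. If $b$ is large enough, $\nu$ is hierarchical for every minimizing pair $(\mu,\nu)$.
\end{cor}
\begin{proof}
All three terms are weakly lower semicontinuous, so minimizers exist. Suppose that an optimal density satisfies $u\geq a_+$ and $u\leq a_-<a_+$ on two sets of positive measure. Move a small mass $t$ uniformly from the first set to the second. The transport term increases by at most $\frac t2(\diam\Omega)^2$, while $F$ decreases by at least $b(a_+-a_-)t-O(t^2)$. Thus the essential oscillation of $u$ is at most $(\diam\Omega)^2/(2b)$. The mean of $u$ is $1/|\Omega|$, so \eqref{window} holds for large $b$. Since $\nu$ minimizes $\F^\mu$, Theorem \ref{main} applies.
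\end{proof}

\begin{rem}
If $V$ in Lemma \ref{range} is $C^2$ with $V'>0$, each $\nu_\ve$ has a bounded density by \cite{San}. Under \eqref{window}, on a convex polygon with at most six sides, all the limit points of these densities are nevertheless hierarchical.
\end{rem}

\section{Non-Integer Dimension near the Lower Threshold}\label{sec5}

Let now $\mu$ be uniform, so that $\kappa=2\pi\lambda/|\Omega|$. For $\kappa$ close to $1$ the cells are almost discs. Two almost tangent discs stay close to each other only along a short arc, so lining the boundary of one cell takes smaller cells of much larger total perimeter. This gives an isoperimetric inequality weighted by the radii.

\begin{lem}\label{perimeter}
Suppose $\Omega$ is not a disc. There are $\kappa_0\in(1,\frac{2\pi}{3\sqrt3})$ and $\sigma\in(0,1)$, depending only on $\Omega$, such that for $1<\kappa\leq\kappa_0$ every minimizer satisfies
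$$\sum_{i\in S}\rho_i\leq2\sum_{i\in\partial_\sigma S}\rho_i\qquad\text{for every finite }S\subset I.$$
\end{lem}
\begin{proof}
Fix $\theta\in(0,1)$ such that the circumradius of $\Omega$ exceeds $(1+\theta)^2$ times its inradius. Let $K=245$, fix an integer $n\geq672K/\theta$, and put
$$\tau=n^{-2},\qquad\sigma=4^{-n}\theta/8 .$$
By \eqref{fraction} and the cap argument used for \eqref{pack}, we can choose $\kappa_0$ so that $(1-\tau)B_i\subset C_i$ for all $i$.

{\it Step 1: the discs overlap little.} We claim that for $i\neq j$
\begin{equation}\label{overlap}
|z_i-z_j|\geq\rho_i+\rho_j-3\tau\min(\rho_i,\rho_j)\geq\max(\rho_i,\rho_j).
\end{equation}
Say $\rho_j\leq\rho_i$. Since $z_i$ is interior to $C_i$, it is not in $C_j$. So the segment $[z_i,z_j]$ contains a point $p$ with $|p-z_j|=(1-\tau)\rho_j$. This point lies in $C_j$, hence $h_i(p)\leq h_j(p)\leq2\tau\rho_j^2$. It follows that $\rho_i-|p-z_i|\leq2\tau\rho_j^2/\rho_i\leq2\tau\rho_j$, which gives \eqref{overlap}.

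By \eqref{overlap}, the segment $[z_i,z_j]$ subtends an angle larger than $\pi/3$ at every point of $B_i\cap B_j$. So no point lies in more than five discs. Consequently, for every $i$,
\begin{equation}\label{mult}
\sharp\{j:\rho_j\geq\rho_i,\ \dist(B_i,B_j)\leq4\rho_i\}\leq5\cdot49=K,
\end{equation}
because each such $B_j$ contains a disc of radius $\rho_i$ inside $7B_i$.

{\it Step 2: each circle has a free arc.} Fix $i$. We have $(1-\tau)B_i\subset\Omega$ and $(1-\tau)(1+\theta)\geq1$, so the circumradius of $\Omega$ exceeds $(1+\theta)\rho_i$. Hence $\Omega$ contains a point at distance $(1+\theta)\rho_i$ from $z_i$. The convex hull of this point and $\frac12B_i$ contains a disc $B(q,\theta\rho_i/4)$ with $q\in\partial B_i$. The arc $\Lambda=\partial B_i\cap B(q,\theta\rho_i/8)$ has length at least $\theta\rho_i/4$.

Let $r_k=4^{-k}\theta\rho_i/4$ for $1\leq k\leq n$. For $x\in\Lambda$, the disc of radius $r_k$ externally tangent to $B_i$ at $x$ lies in $\Omega$. By Lemma \ref{hole} with $\eta=\frac12$, it meets some $B_j$ with $j\neq i$ and $r_k\leq2\rho_j$. Thus, for each $k$, the arc $\Lambda$ is covered by the sets
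$$\Lambda_{j,k}=\{x\in\partial B_i:|x-z_j|\leq\rho_j+2r_k\},\qquad j\neq i,\quad r_k\leq2\rho_j .$$
Let $T_i$ be the set of $j$ for which one of these sets is non-empty, and put $a_j=\min(\rho_i,\rho_j)$. Note that $r_k\leq2\rho_j$ implies $r_k\leq2a_j$. Every $j\in T_i$ satisfies
\begin{equation}\label{Ti}
i\to j\qquad\text{and}\qquad\dist(B_i,B_j)\leq4a_j .
\end{equation}

{\it Step 3: each neighbour covers a short arc.} Let $\ell=|z_i-z_j|$, and let $x\in\Lambda_{j,k}$ make an angle $\phi$ with $z_j$ as seen from $z_i$. Then
$$|x-z_j|^2=(\ell-\rho_i)^2+4\ell\rho_i\sin^2(\phi/2).$$
By \eqref{overlap}, $\ell-\rho_i\geq\rho_j-3\tau a_j\geq0$ and $\rho_i\rho_j/\ell\leq a_j$. Therefore
\begin{align*}
4\rho_i^2\sin^2(\phi/2)&\leq\frac{\rho_i}\ell\big((\rho_j+2r_k)^2-(\rho_j-3\tau a_j)^2\big)\\
&\leq\frac{\rho_i}\ell\,6\rho_j(2r_k+3\tau a_j)\leq18a_j(r_k+\tau a_j).
\end{align*}
Since $\pi\sqrt{18}<14$, the length of $\Lambda_{j,k}$ is at most $14(\sqrt{a_jr_k}+\sqrt\tau\,a_j)$. Summed over the $k$ with $r_k\leq2a_j$, these lengths give at most $14(2\sqrt2+n\sqrt\tau)a_j\leq56a_j$. As $\Lambda$ is covered $n$ times,
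$$\sum_{j\in T_i}a_j\geq\frac{n\theta}{224}\,\rho_i\geq3K\rho_i .$$

{\it Step 4: double counting.} Let $T_i'=\{j\in T_i:\rho_j<\rho_i\}$. By \eqref{mult} and \eqref{Ti}, the set $T_i\setminus T_i'$ has at most $K$ elements, so $\sum_{T_i'}\rho_j\geq2K\rho_i$. For the same reason, each $j$ belongs to at most $K$ of the sets $T_i'$. If $i\in S\setminus\partial_\sigma S$, then $T_i'\subset S$. Hence
$$2K\sum_{i\in S\setminus\partial_\sigma S}\rho_i\leq K\sum_{j\in S}\rho_j ,$$
which is the required inequality.
\end{proof}

\begin{teo}\label{onset}
Let $\mu$ be uniform on a convex body $\Omega\subset\R^2$ which is not a disc. There are $\kappa_0>1$ and $\gamma>1$ depending only on $\Omega$, and an absolute constant $\Gamma<2$, with the following property. If $1<2\pi\lambda/|\Omega|\leq\kappa_0$, every minimizer $\nu$ of $\F^\mu$ is hierarchical with exponents $\gamma,\Gamma$. In particular
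$$1<\dim_H\spt\nu<2,$$
and the cells have infinite total perimeter.
\end{teo}
\begin{proof}
Lemma \ref{upper} with $\eta=\frac12$ shows that $\nu$ is purely atomic and gives the upper bounds. By Lemma \ref{perimeter}, we may apply Lemma \ref{lower} with $s=1$, $A=2$ and $M=0$, so that $\gamma=1+\alpha>1$. Part (i) gives $\rho_k\geq ck^{-1/\gamma}$. Hence $\sum\rho_k=\infty$, and the total perimeter is infinite by \eqref{pack}. Part (ii) with $\chi\equiv1$ gives $\mathcal H^\gamma(\Sigma)>0$. Finally, $\spt\nu$ is the union of $\Sigma$ and a countable set.
\end{proof}

\begin{rem}
The disc is a true exception. If $\Omega$ is a disc and $\kappa>1$, then \eqref{disc} and \eqref{mass} give $\Pi(\nu)\leq\beta\sum|C_i|^2\leq\beta|\Omega|^2=P(\Omega)$. The only minimizer is a single atom at the centre.
\end{rem}

\section{An Explicit Example}\label{sec6}

On the regular hexagon we can describe the minimizers for every $\lambda$, and both constants in \eqref{window} turn out to be exact.

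\begin{teo}\label{hexagon}
Let $\mu$ be uniform on the regular hexagon $\Omega$ of unit area centred at $0$.
\begin{itemize}
\item If $\lambda<\frac1{2\pi}$, the only minimizer of $\F^\mu$ is $\mu$.
\item If $\lambda=\frac1{2\pi}$, the minimizers are the measures obtained from $\mu$ by sending each disc of a disjoint, possibly empty, family of discs in $\Omega$ to its centre.
\item If $\frac1{2\pi}<\lambda<\frac1{3\sqrt3}$, every minimizer is hierarchical.
\item If $\lambda\geq\frac1{3\sqrt3}$, the only minimizer is $\delta_0$.
\end{itemize}
\end{teo}
\begin{proof}
In the first case \eqref{fraction} excludes atoms, so $\nu=\mu$ by Theorem \ref{opt}. In the second case $\beta=0$, and the claim follows from Theorem \ref{opt} and the equality case of \eqref{disc}. The third case is Theorem \ref{main}.

In the last case it suffices to treat $\lambda=1/(3\sqrt3)$. Indeed, increasing $\lambda$ adds to $\Pi$ a positive multiple of $\sum m_i^2$, which is maximal at $\delta_0$. For this $\lambda$ the circumradius $R$ of $\Omega$ satisfies $R^2=2\lambda$ and $R<0.63$. Also $\int_\Omega|x|^2dx=\frac5{12}R^2$, so $\Pi(\delta_0)=\lambda/6$, and $\beta=(1-\frac{3\sqrt3}{2\pi})\lambda<0.1731\lambda$.

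For a minimizer $\nu$ we have $\lambda/6\leq\Pi(\nu)\leq\beta\sum m_i^2\leq\beta m_1$, and so $m_1>0.96$. Put $E=\Omega\setminus C_1$ and $e=|E|<0.04$. Since $\int_\Omega x\,dx=0$,
$$P(C_1)=\Pi(\delta_0)+\lambda e^2+\frac1{1-e}\Big|\int_Ex\,dx\Big|^2-\int_E(R^2-|x|^2)\,dx .$$
We have $|\int_Ex\,dx|\leq Re$, and the other cells contribute at most $\beta e^2$ to the profit. Hence
\begin{equation}\label{compare}
0\leq\Pi(\nu)-\Pi(\delta_0)\leq2R^2e^2-\int_E(R^2-|x|^2)\,dx .
\end{equation}

Let $a(t)$ be the area of $\{x\in\Omega:R^2-|x|^2<t\}$. Then $a'\leq\pi$, and for $0\leq t\leq R^2/4$
$$a'(t)=\pi-6\arctan\sqrt{\frac{R^2-4t}{3R^2}} .$$
On this interval $a'$ is convex and goes from $0$ to $\pi$. Thus $a'(t)\leq4\pi t/R^2$ and $a(t)\leq2\pi t^2/R^2$ for all $t\geq0$. It follows that
$$\int_E(R^2-|x|^2)\,dx\geq\int_0^\infty\Big(e-\frac{2\pi t^2}{R^2}\Big)^+dt=\frac{2Re^{3/2}}{3\sqrt{2\pi}}\geq0.26\,Re^{3/2}.$$
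On the other hand $2R^2e^2\leq0.252\,Re^{3/2}$. By \eqref{compare} we get $e=0$, that is, $\nu=\delta_0$.
\end{proof}

\begin{rem}
In the third regime we do not know whether $\log m_k/\log k$ has a limit, nor whether $\dim_H\Sigma$ is the same for all minimizers. We have shown that this dimension exceeds $1$ only for $\lambda$ close to $1/(2\pi)$.
\end{rem}

\end{document}
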